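# HÖLDER DIFFERENTIABILITY OF THE PRIMAL-DUAL PATH FOR REGULARIZED BINGHAM FLOW IN CYLINDRICAL PIPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how Huber-regularized Bingham pipe flow depends on the regularization parameter $\gamma$. De los Reyes and González proved differentiability of the velocity under a separation hypothesis on the active sets, which can fail even in a circular pipe. We remove this hypothesis. For a constant nonzero pressure drop and any bounded Lipschitz cross section, the primal-dual path is shown to be of class $C^{1,\alpha}$ in $H_0^1\times\mathbf L^2$ on every compact parameter interval, and the value functional is of class $C^{2,\alpha}$ with negative second derivative. The exponent $\alpha>0$ depends on the data and on the interval. The same holds for Lipschitz loads $f$ that satisfy an explicit inequality between $f^2$ and $|\nabla f|$, whose constant is optimal. The proof rests on a power bound for the measure of the layer between the active and inactive sets. For arbitrary square integrable loads, the path is differentiable outside a countable set. Examples show that this set can be infinite and that $\alpha$ cannot exceed $1/2$ in general.

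**Mathematics Subject Classification.** 47J20, 76A10, 49K40, 35J62, 35R35.

*Keywords and phrases.* Bingham fluids, variational inequalities of the second kind, path-following methods, Huber regularization, sublevel set estimates.

## 1. INTRODUCTION

A Bingham material stays rigid until the stress reaches a yield value $g$, and beyond this value it flows with viscosity $\mu$. Its steady motion along a pipe is governed by a variational inequality of the second kind. The classical theory can be found in [8,18], and a survey of numerical methods in [7]. Many of these methods replace the rigid phase by a very viscous one, as in the bi-viscosity law of [19].

In [5], De los Reyes and González obtain such a law from a Tikhonov regularization of the dual problem, a device used for image restoration in [12]. This gives a velocity $y_\gamma$ and a multiplier $q_\gamma$ for each $\gamma>0$. In the spirit of [11,20], the parameter is then updated by means of a model of the optimal value $V(\gamma)$. The theoretical basis of the method is the differentiability of $\gamma\mapsto y_\gamma$ ([5], Thm. 3.6), together with the resulting formula for $\ddot V$ ([5], Prop. 3.8).

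Both results are stated under Assumption 3.3 of [5]. It requires that $\gamma|\nabla y_\gamma|$ change by at least a fixed amount at almost every point that passes between the inactive and the active set, however small the change in $\gamma$. This excludes an interface that moves continuously. We show in Section 5.1 that the assumption fails for the circular pipe used as a test problem in [5].

For related nonsmooth problems, directional differentiability has been studied in [3,4,6]. Two-sided differentiability is typically obtained from a condition on the set where the solution meets the kink of the nonlinearity; see [11] for regularized obstacle problems and [2] for semilinear equations. In our setting this is the *transition set*
$$\mathcal T_\gamma=\{x\in\Omega:\gamma|\nabla y_\gamma(x)|=g\}.$$
We are not aware of an earlier result that derives the smallness of $\mathcal T_\gamma$, or the differentiability of the path at every $\gamma$, from conditions on the data alone.

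In this paper we prove such a result. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, let $0<M<N<\infty$, and let the load $f$ be Lipschitz with
$$\operatorname*{ess\,inf}_\Omega\Big(f^2-(n-1)\,g\big(1+\tfrac{\mu}{M}\big)|\nabla f|\Big)>0. \tag{1.1}$$
In pipe flow $f$ is a nonzero constant, and (1.1) then holds for every $M$. Our main result, Theorem 4.7, states that for some $\alpha>0$
$$\gamma\mapsto(y_\gamma,q_\gamma)\in C^{1,\alpha}\big([M,N];H_0^1(\Omega)\times\mathbf L^2(\Omega)\big),\qquad V\in C^{2,\alpha}([M,N]),\qquad \ddot V<0.$$
No hypothesis on the solutions is made. Compared with [5], we also obtain the derivative of the multiplier and a modulus of continuity for the derivatives. The coefficient of $|\nabla f|$ in (1.1) cannot be reduced.

The key step is the estimate
$$\operatorname{meas}\{x\in\Omega:\ \big|\gamma|\nabla y_\gamma(x)|-g\big|\le t\}\le Ct^\beta,\qquad\gamma\in[M,N], \tag{1.2}$$
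for some $\beta>0$. The difficulty is that the coefficients of the linearized equation jump across $\mathcal T_\gamma$. The nodal set theory of [14] treats jumps across a level set of the solution, whereas here the jump lies on a level set of the modulus of its gradient. For $n=2$ and constant $f$, the Wronskian theorem of [13] suggests another route to the qualitative statement $\operatorname{meas}(\mathcal T_\gamma)=0$. We do not use it, since we need a rate.

Our proof of (1.2) combines a Bernstein-type computation with Harnack's inequality and an induction over cubes. The use of quadratic nondegeneracy to create holes in a free boundary comes from the obstacle problem [1]. The induction is related to mean porosity [15] and to the propagation of smallness in [16].

The article has the following structure. Section 2 fixes the setting and recalls two elliptic estimates. Section 3 treats arbitrary loads in $L^2(\Omega)$. In Section 4 we prove (1.2) and the main theorem. Section 5 presents examples that mark the limits of these results, and the Appendix contains the induction over cubes.

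## 2. PROBLEM STATEMENT AND REGULARIZATION

Throughout, $\Omega\subset\mathbb R^n$, $n\geq2$, is a bounded Lipschitz domain, $\mu,g>0$ and $f\in L^2(\Omega)$. Pipe flow corresponds to $n=2$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm. The product and norm of $L^2(\Omega)$ and of $\mathbf L^2(\Omega):=L^2(\Omega)^n$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm. The Bingham velocity solves
$$\min_{y\in H_0^1(\Omega)}\ \frac\mu2\|\nabla y\|^2+g\int_\Omega|\nabla y|\,dx-(f,y).$$

### 2.1. Regularization

For $\gamma>0$, let $\psi_\gamma(z):=\frac\gamma2|z|^2$ if $\gamma|z|<g$, and $\psi_\gamma(z):=g|z|-\frac{g^2}{2\gamma}$ otherwise. The regularized velocity $y_\gamma$ of [5] is the unique minimizer in $H_0^1(\Omega)$ of
$$J_\gamma(y):=\frac\mu2\|\nabla y\|^2+\int_\Omega\psi_\gamma(\nabla y)\,dx-(f,y).$$
Let $P(z):=gz/\max(g,|z|)$ be the projection onto the closed ball of radius $g$. It is monotone and $1$-Lipschitz. The velocity and the multiplier are characterized by
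$$\mu(\nabla y_\gamma,\nabla v)+(q_\gamma,\nabla v)=(f,v)\quad\text{for all }v\in H_0^1(\Omega),\qquad q_\gamma=P(\gamma\nabla y_\gamma). \tag{2.1}$$
The *primal-dual path* is the map $\gamma\mapsto(y_\gamma,q_\gamma)\in H_0^1(\Omega)\times\mathbf L^2(\Omega)$, and the *value functional* is $V(\gamma):=J_\gamma(y_\gamma)$. The active and inactive sets are
$$\mathcal A_\gamma:=\{\gamma|\nabla y_\gamma|\ge g\},\qquad \mathcal I_\gamma:=\Omega\setminus\mathcal A_\gamma.$$
On $\mathcal T_\gamma\subset\mathcal A_\gamma$ the stress $\mu\nabla y_\gamma+q_\gamma$ has modulus
$$\tau_\gamma:=g(1+\mu/\gamma).$$

It is convenient to put $u_\gamma:=\gamma y_\gamma$ and $\varepsilon:=\mu/\gamma$. Then (2.1) becomes
$$\varepsilon(\nabla u_\gamma,\nabla v)+(P(\nabla u_\gamma),\nabla v)=(f,v)\quad\text{for all }v\in H_0^1(\Omega), \tag{2.2}$$
in which the nonlinearity no longer depends on $\gamma$.

For $z\ne0$ write $\nu=z/|z|$, and define
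$$G(z):=I\ \text{ if }|z|<g,\qquad G(z):=\frac g{|z|}(I-\nu\otimes\nu)\ \text{ if }|z|\ge g.$$
This matrix is symmetric, has eigenvalues in $[0,1]$, and is the Jacobian of $P$ when $|z|\ne g$. The directional derivatives of $P$ exist everywhere:
$$P'(z;h)=G(z)h\ \text{ if }|z|\neq g,\qquad P'(z;h)=G(z)h+\min(\langle\nu,h\rangle,0)\,\nu\ \text{ if }|z|=g. \tag{2.3}$$
The map $h\mapsto P'(z;h)$ is monotone and $1$-Lipschitz, being a limit of such maps. Finally, we set
$$a_\gamma:=\varepsilon I+G(\nabla u_\gamma),\qquad\text{so that}\quad\varepsilon I\le a_\gamma\le(1+\varepsilon)I.$$

**Lemma 2.1.** *The maps $\gamma\mapsto u_\gamma,\,y_\gamma\in H_0^1(\Omega)$ and $\gamma\mapsto q_\gamma\in\mathbf L^2(\Omega)$ are locally Lipschitz on $(0,\infty)$.*

*Proof.* Testing (2.2) with $u_\gamma$ gives $\varepsilon\|\nabla u_\gamma\|\le C_\Omega\|f\|$. Now subtract the equations for $\gamma$ and $\bar\gamma$ and test with $u_\gamma-u_{\bar\gamma}$. By monotonicity of $P$,
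$$\varepsilon\|\nabla(u_\gamma-u_{\bar\gamma})\|\le|\mu/\gamma-\mu/\bar\gamma|\,\|\nabla u_{\bar\gamma}\|.$$
The remaining claims follow from $y_\gamma=u_\gamma/\gamma$ and $q_\gamma=P(\nabla u_\gamma)$. $\square$

### 2.2. Elliptic estimates

We use two classical results. In both, $a$ is a measurable symmetric matrix field with $\lambda_0I\le a\le\Lambda_0I$, where $\lambda_0>0$. Balls denoted by $B_r$, $B_{r/2}$, $B_{r/4}$ are concentric.

**Lemma 2.2** (De Giorgi–Nash–Moser; [9], Thms. 8.17, 8.18, 8.22, 8.24). *There are $C>0$ and $\delta\in(0,1)$, depending only on $n,\lambda_0,\Lambda_0$, with the following property. Let $v\in H^1(B_r)$ be a weak solution of $-\operatorname{div}(a\nabla v)=h\in L^\infty(B_r)$, and put $k:=r^2\|h\|_\infty$. Then $v$ is continuous, and*
$$\sup_{B_{r/2}}|v|\le C\big(r^{-n/2}\|v\|_{L^2(B_r)}+k\big), \tag{2.4}$$
$$|v(x)-v(x')|\le C\Big(\frac{|x-x'|}r\Big)^\delta\Big(\sup_{B_r}|v|+k\Big)\quad\text{for }x,x'\in B_{r/2}. \tag{2.5}$$
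*If $v\ge0$, then also*
$$\sup_{B_{r/2}}v\le C\Big(\inf_{B_{r/2}}v+k\Big). \tag{2.6}$$

**Lemma 2.3** (Meyers [17]; see [10], Thm. 1, for Lipschitz domains). *There are $p>2$ and $C>0$, depending only on $\Omega,\lambda_0,\Lambda_0$, with the following property. If $F\in L^p(\Omega)^n$ and $v\in H_0^1(\Omega)$ satisfy $(a\nabla v,\nabla\varphi)=(F,\nabla\varphi)$ for all $\varphi\in H_0^1(\Omega)$, then $\|\nabla v\|_p\le C\|F\|_p$.*

## 3. THE PATH FOR SQUARE INTEGRABLE LOADS

In this section we assume only $f\in L^2(\Omega)$. We reduce the differentiability of the path to a condition on $\mathcal T_\gamma$. The arguments follow a standard pattern of nonsmooth sensitivity analysis (*cf.* [2,4,11]). From now on $\nu:=\nabla u_\gamma/|\nabla u_\gamma|$ wherever $\nabla u_\gamma\neq0$.

### 3.1. The primal-dual path

Fix $\gamma>0$ and write $u=u_\gamma$. By strong monotonicity, there are unique $d_+,d_-\in H_0^1(\Omega)$ such that
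$$\varepsilon(\nabla d_\pm,\nabla v)+(P'(\nabla u;\nabla d_\pm),\nabla v)=\pm\frac\varepsilon\gamma(\nabla u,\nabla v)\quad\text{for all }v\in H_0^1(\Omega). \tag{3.1}$$

**Proposition 3.1.** *As $t\downarrow0$,*
$$\|\nabla(u_{\gamma\pm t}-u-td_\pm)\|+\|q_{\gamma\pm t}-q_\gamma-tP'(\nabla u;\nabla d_\pm)\|=o(t).$$

*Proof.* Put $\varepsilon_t:=\mu/(\gamma\pm t)$ and $U:=u+td_\pm$. By dominated convergence,
$$\rho_t:=P(\nabla U)-P(\nabla u)-tP'(\nabla u;\nabla d_\pm)$$
satisfies $\|\rho_t\|=o(t)$. From (2.2) and (3.1) we get
$$\varepsilon_t(\nabla U,\nabla v)+(P(\nabla U),\nabla v)-(f,v)=(R_t,\nabla v),$$
where
$$R_t:=(\varepsilon_t-\varepsilon\pm t\varepsilon/\gamma)\nabla u+t(\varepsilon_t-\varepsilon)\nabla d_\pm+\rho_t.$$
Thus $\|R_t\|=o(t)$. Subtracting the equation for $u_{\gamma\pm t}$ and testing with $U-u_{\gamma\pm t}$ gives $\varepsilon_t\|\nabla(U-u_{\gamma\pm t})\|\le\|R_t\|$. The expansion of $q_{\gamma\pm t}$ follows because $P$ is Lipschitz and $\|\rho_t\|=o(t)$. $\square$

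**Theorem 3.2.** *The path is differentiable at $\gamma$ if and only if $\langle\nu,\nabla d_+\rangle=0$ a.e. in $\mathcal T_\gamma$. This condition holds whenever $\operatorname{meas}(\mathcal T_\gamma)=0$, and it fails for at most countably many $\gamma$. At each point of differentiability,*
$$(a_\gamma\nabla\dot u_\gamma,\nabla v)=\frac\mu{\gamma^2}(\nabla u_\gamma,\nabla v)\quad\text{for all }v\in H_0^1(\Omega),\qquad\dot q_\gamma=G(\nabla u_\gamma)\nabla\dot u_\gamma. \tag{3.2}$$
*In terms of the velocity, for all $v\in H_0^1(\Omega)$,*
$$\mu(\nabla\dot y_\gamma,\nabla v)+g\int_{\mathcal A_\gamma}\frac{\langle(I-\nu\otimes\nu)\nabla\dot y_\gamma,\nabla v\rangle}{|\nabla y_\gamma|}\,dx+\int_{\mathcal I_\gamma}\langle\nabla y_\gamma+\gamma\nabla\dot y_\gamma,\nabla v\rangle\,dx=0. \tag{3.3}$$

*Proof.* If the path is differentiable at $\gamma$, then $d_-=-d_+$. Adding the two equations (3.1) and using (2.3), we find
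$$\int_{\mathcal T_\gamma}|\langle\nu,\nabla d_+\rangle|\,\langle\nu,\nabla v\rangle\,dx=0.$$
For $v=u$ we have $\langle\nu,\nabla v\rangle=g$ on $\mathcal T_\gamma$, and the stated condition follows.

Conversely, the condition implies $P'(\nabla u;\pm\nabla d_+)=\pm G(\nabla u)\nabla d_+$ a.e. Hence $-d_+$ solves the equation for $d_-$, and so $d_-=-d_+$. Proposition 3.1 then gives differentiability and (3.2). Substituting $\dot u_\gamma=y_\gamma+\gamma\dot y_\gamma$ in (3.2) gives (3.3).

It remains to count the exceptional parameters. Let $v$ run through a countable dense subset of $H_0^1(\Omega)$. Each function $\phi_v(\gamma):=(\nabla u_\gamma,\nabla v)$ has one-sided derivatives everywhere. If $d_-\ne-d_+$ at $\gamma$, these derivatives differ for some $v$. For a rational $r$ strictly between them, $\gamma$ is a strict local extremum of $s\mapsto\phi_v(s)-rs$. A real function has at most countably many strict local extrema, which finishes the proof. $\square$

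Equation (3.3) is the derivative equation (3.21) of [5].

### 3.2. Path value functional

**Proposition 3.3.** *For every $\gamma>0$,*
$$\dot V(\gamma)=\frac{\|q_\gamma\|^2}{2\gamma^2}. \tag{3.4}$$
*If the path is differentiable at $\gamma$, then $\ddot V(\gamma)$ exists and*
$$\ddot V(\gamma)=-\frac{g^2}{\gamma^3}\operatorname{meas}(\mathcal A_\gamma)+\int_{\mathcal I_\gamma}\langle\nabla y_\gamma,\nabla\dot y_\gamma\rangle\,dx\ \le\ -\frac{g^2}{\gamma^3}\operatorname{meas}(\mathcal A_\gamma)-\mu\|\nabla\dot y_\gamma\|^2. \tag{3.5}$$
*In that case $\ddot V(\gamma)<0$ unless $f=0$.*

*Proof.* We have $\partial_\gamma\psi_\gamma(z)=|P(\gamma z)|^2/(2\gamma^2)$. The minimality of $y_\gamma$ and $y_{\bar\gamma}$ therefore gives
$$\int_\gamma^{\bar\gamma}\frac{\|P(s\nabla y_{\bar\gamma})\|^2}{2s^2}\,ds\le V(\bar\gamma)-V(\gamma)\le\int_\gamma^{\bar\gamma}\frac{\|P(s\nabla y_\gamma)\|^2}{2s^2}\,ds.$$
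Together with Lemma 2.1, this proves (3.4).

At a point of differentiability, $\ddot V=-\gamma^{-3}\|q_\gamma\|^2+\gamma^{-2}(q_\gamma,\dot q_\gamma)$. On $\mathcal A_\gamma$ we have $|q_\gamma|=g$ and, by (3.2), $\langle q_\gamma,\dot q_\gamma\rangle=0$. On $\mathcal I_\gamma$ we have $q_\gamma=\gamma\nabla y_\gamma$ and $\dot q_\gamma=\nabla y_\gamma+\gamma\nabla\dot y_\gamma$. This gives the identity in (3.5). The inequality follows by taking $v=\dot y_\gamma$ in (3.3).

If $\ddot V(\gamma)=0$, then $\operatorname{meas}(\mathcal A_\gamma)=0$ and $\dot y_\gamma=0$. Equation (3.3) then forces $y_\gamma=0$, and hence $f=0$. $\square$

**Remark 3.4.** Formula (3.4) and the identity in (3.5) are obtained in [5] under Assumption 3.3 of that paper. There the sign of $\ddot V$ is derived with the test function $\dot y_\gamma\chi_{\mathcal I_\gamma}$. The proof above does not require this function to belong to $H_0^1(\Omega)$.

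## 4. THE TRANSITION SET AND THE REGULARITY OF THE PATH

We now prove (1.2) and deduce the main theorem. The following condition on the data is in force throughout this section.

**Assumption 4.1.** $f\in W^{1,\infty}(\Omega)$, $M>0$, and
$$\kappa:=\operatorname*{ess\,inf}_\Omega\big(f^2-(n-1)\tau_M|\nabla f|\big)>0.$$

We fix $N>M$ and consider $\gamma\in[M,N]$. All constants and exponents may depend on $\Omega,\mu,g,f,M,N$, but not on $\gamma$. In particular, the matrices $a_\gamma$ have common ellipticity bounds.

### 4.1. The transition layer

We write $u=u_\gamma$, $a=a_\gamma$, $X=\nabla^2u$, and
$$w:=|\nabla u|^2-g^2.$$
Thus $\mathcal T_\gamma$ is the zero set of $w$.

**Lemma 4.2.** *We have $u\in H^2_{\rm loc}(\Omega)\cap C^1(\Omega)$ and*
$$\operatorname{tr}(aX)=-f\ \text{ a.e.},\qquad-\operatorname{div}(a\nabla\partial_ku)=\partial_kf\ \text{ weakly},\quad k=1,\dots,n. \tag{4.1}$$
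*Moreover, for every compactly supported $\varphi\in H^1(\Omega)\cap L^\infty(\Omega)$,*
$$(a\nabla w,\nabla\varphi)=-2\int_\Omega\big(\operatorname{tr}(XaX)-\langle\nabla f,\nabla u\rangle\big)\varphi\,dx. \tag{4.2}$$

*Proof.* The field $z\mapsto\varepsilon z+P(z)$ is Lipschitz and strongly monotone. The usual difference quotient argument therefore gives $u\in H^2_{\rm loc}(\Omega)$, and so $P(\nabla u)\in H^1_{\rm loc}(\Omega)^n$. We claim that
$$\partial_kP(\nabla u)=G(\nabla u)\nabla\partial_ku\quad\text{a.e.}$$
On $\{|\nabla u|\ne g\}$ this is the chain rule. For $\mathcal T_\gamma$, recall that the gradient of a Sobolev function vanishes a.e. on each of its level sets. Applying this to $P(\nabla u)-\nabla u$ and to $|\nabla u|$, we obtain
$$\partial_kP(\nabla u)=\nabla\partial_ku\quad\text{and}\quad\langle\nu,\nabla\partial_ku\rangle=0\quad\text{a.e. in }\mathcal T_\gamma.$$
This proves the claim.

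Both statements in (4.1) now follow from (2.2). By Lemma 2.2, $\nabla u$ is continuous in $\Omega$. Testing the second equation in (4.1) with $2\varphi\,\partial_ku$ and summing over $k$ gives (4.2). $\square$

The next lemma shows that $w$ cannot be too small on a whole ball.

**Lemma 4.3.** *There is $c_0>0$ such that $\sup_{B_r}|w|\ge c_0r^2$ for every ball $B_r$ with closure in $\Omega$.*

*Proof.* Put $\theta:=\kappa/(4\|f\|_\infty^2)\le1/4$. If $\sup_{B_r}|w|>\theta g^2$, the claim follows from $r\le\operatorname{diam}\Omega$. We may thus assume that $|w|\le\theta g^2$ in $B_r$. Then
$$g^2/2\le|\nabla u|^2,\qquad|\nabla u|\le(1+\theta)g\qquad\text{in }B_r.$$

At a point of $B_r$, choose an orthonormal basis whose last vector is $\nu$. In this basis $a=\operatorname{diag}(a',\dots,a',a'')$ with $a',a''\in[\varepsilon,1+\varepsilon]$. Set $b:=a''X_{nn}$. The first equation in (4.1) reads $a'\sum_{i<n}X_{ii}=-(f+b)$. By the Cauchy–Schwarz and Young inequalities,
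$$\operatorname{tr}(XaX)\ge a'\sum_{i<n}X_{ii}^2\ge\frac{(f+b)^2}{(n-1)(1+\varepsilon)}\ge\frac{(1-\theta)f^2-b^2/\theta}{(n-1)(1+\varepsilon)}.$$
Since $\langle\nabla w,\nu\rangle=2|\nabla u|X_{nn}$, we have $b^2\le C|\nabla w|^2$. Moreover, $(1+\varepsilon)g=\tau_\gamma\le\tau_M$, and hence
$$(1-\theta)f^2-(1+\theta)(n-1)(1+\varepsilon)g|\nabla f|\ \ge\ (1+\theta)\kappa-2\theta f^2\ \ge\ \kappa/2.$$
Consequently, there are $c_1,C_1>0$ such that
$$2\big(\operatorname{tr}(XaX)-\langle\nabla f,\nabla u\rangle\big)\ge c_1-C_1|\nabla w|^2\quad\text{a.e. in }B_r. \tag{4.3}$$

Let $\lambda:=C_1N/\mu$, so that $\lambda\langle a\nabla w,\nabla w\rangle\ge C_1|\nabla w|^2$, and put $W:=e^{\lambda w}$. Let $\varphi\ge0$ be a bounded $H^1$ function with compact support in $B_r$. Using (4.2) with the test function $W\varphi$, and then (4.3), we get
$$(a\nabla W,\nabla\varphi)=\lambda(a\nabla w,\nabla(W\varphi))-\lambda^2\int W\varphi\,\langle a\nabla w,\nabla w\rangle\,dx\le-c_2\int\varphi\,dx, \tag{4.4}$$
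where $c_2:=\lambda c_1e^{-\lambda\theta g^2}$.

Choose $\zeta\in C_c^\infty(B_r)$ with $\zeta=1$ on $B_{r/2}$ and $|\nabla\zeta|\le4/r$. Let $\omega$ be the oscillation of $W$ on $B_r$. Taking $\varphi=\zeta^2(W-\inf_{B_r}W)$ in (4.4) gives $\|\zeta\nabla W\|\le Cr^{n/2-1}\omega$. Taking $\varphi=\zeta^2$ then gives
$$c_2\operatorname{meas}(B_{r/2})\le C\|\zeta\nabla W\|\,\|\nabla\zeta\|\le Cr^{n-2}\omega.$$
Since $\omega\le2\lambda e^{\lambda\theta g^2}\sup_{B_r}|w|$, the lemma follows. $\square$

The standard Hölder estimate for $w$ involves the oscillation of the whole vector $\nabla u$, which may be much larger than $w$. We need an estimate in terms of $w$ alone.

**Lemma 4.4.** *There are $C_0>0$ and $\delta\in(0,1)$ such that, for every ball $B_r$ with closure in $\Omega$,*
$$|w(x)-w(x')|\le C_0\Big(\frac{|x-x'|}r\Big)^\delta\sup_{B_r}|w|\qquad\text{for }x,x'\in\overline{B}_{r/4}.$$

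*Proof.* Let $x_0$ be the center of the ball, $m:=\sup_{B_r}|w|$ and $\xi:=\nabla u(x_0)$. We decompose
$$w-w(x_0)=\ell+|\nabla u-\xi|^2,\qquad\ell:=2\langle\xi,\nabla u-\xi\rangle. \tag{4.5}$$
Then $\ell(x_0)=0$ and $\ell\le2m$ in $B_r$. By (4.1), $\ell$ solves the linear equation
$$-\operatorname{div}(a\nabla\ell)=2\langle\xi,\nabla f\rangle.$$
Lemma 4.3 and $r\le\operatorname{diam}\Omega$ give $r^2\le Cm$ and $r^2\le Cm^{1/2}$. Since $|\xi|\le g+m^{1/2}$, it follows that
$$r^2|\xi|\,\|\nabla f\|_\infty\le Cm,\qquad r^2\|\nabla f\|_\infty\le Cm^{1/2}. \tag{4.6}$$

We apply Harnack's inequality (2.6) to the nonnegative function $2m-\ell$, whose value at $x_0$ is $2m$. By (4.6), this yields $|\ell|\le Cm$ in $B_{r/2}$. Then (4.5) gives
$$|\nabla u-\xi|\le Cm^{1/2}\quad\text{in }B_{r/2}. \tag{4.7}$$
Next we apply (2.5) on $B_{r/2}$ to $\ell$ and to each $\partial_ku-\xi_k$. Using (4.6) again, we obtain for $x,x'\in\overline B_{r/4}$
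$$|\ell(x)-\ell(x')|\le Cm\Big(\frac{|x-x'|}r\Big)^\delta,\qquad|\nabla u(x)-\nabla u(x')|\le Cm^{1/2}\Big(\frac{|x-x'|}r\Big)^\delta.$$
Inserting these bounds and (4.7) in (4.5) completes the proof. $\square$

These two properties already imply a sublevel set estimate. For a closed cube $Q$ of side $l$, let $B_Q$ be the concentric open ball of radius $2\sqrt n\,l$, and put $m(Q):=\sup_{B_Q}|w|$.

**Proposition 4.5.** *Let $w$ be any continuous function on $\Omega$ that satisfies the conclusions of Lemmas 4.3 and 4.4. There are $s\in(0,1)$ and $C>0$, depending only on $n,c_0,C_0,\delta$, such that*
$$\operatorname{meas}\{x\in Q:|w(x)|\le t\}\le C\,l^n\Big(\frac{t\,m(Q)}{l^4}\Big)^s$$
*for all $t>0$ and all cubes $Q$ of side $l$ with $\overline B_Q\subset\Omega$.*

*Proof.* The argument is given in the Appendix. $\square$

**Theorem 4.6.** *Under Assumption 4.1, there are $\beta\in(0,1)$ and $C>0$ such that*
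$$\operatorname{meas}\{x\in\Omega:\ \big|\gamma|\nabla y_\gamma(x)|-g\big|\le t\}\le Ct^\beta\qquad\text{for all }t>0,\ \gamma\in[M,N]. \tag{4.8}$$
*In particular, $\operatorname{meas}(\mathcal T_\gamma)=0$.*

*Proof.* It suffices to consider $t\le1$. The set in (4.8) is then contained in $\{|w|\le(2g+1)t\}$. Take a grid of cubes of side $l:=t^{1/(2n+8)}$. Call a cube *interior* if the closed concentric ball of radius $4\sqrt n\,l$ lies in $\Omega$.

The norms $\|\nabla u_\gamma\|$ are bounded on $[M,N]$. Hence (4.1) and (2.4) give $m(Q)\le Cl^{-n}$ for every interior cube. By Proposition 4.5, the interior cubes together contribute a measure of at most
$$C(t\,l^{-n-4})^s=Ct^{s/2}.$$
All other points of $\Omega$ lie within distance $5\sqrt n\,l$ of $\partial\Omega$. Since $\Omega$ is a bounded Lipschitz domain, they form a set of measure at most $Cl$. Thus (4.8) holds with $\beta:=\min\big(\frac s2,\frac1{2n+8}\big)$. $\square$

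### 4.2. Hölder continuity of the derivative

We can now state the main result.

**Theorem 4.7.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, let Assumption 4.1 hold, and let $N>M$. There are $\alpha\in(0,1)$ and $C>0$ such that the following statements hold.*

(i) *The primal-dual path is differentiable at every $\gamma\in[M,N]$, with derivative given by (3.2) and (3.3). For $\gamma,\bar\gamma\in[M,N]$,*
$$\|\nabla(\dot y_\gamma-\dot y_{\bar\gamma})\|+\|\dot q_\gamma-\dot q_{\bar\gamma}\|\le C|\gamma-\bar\gamma|^\alpha.$$

(ii) *$V\in C^{2,\alpha}([M,N])$, and $\ddot V$ is negative and given by (3.5).*

(iii) *The symmetric difference of the active sets satisfies*
$$\operatorname{meas}(\mathcal A_\gamma\triangle\mathcal A_{\bar\gamma})\le C|\gamma-\bar\gamma|^\alpha\qquad\text{for }\gamma,\bar\gamma\in[M,N].$$

*If $f$ is a nonzero constant, these statements hold for all $0<M<N<\infty$.*

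*Proof.* Differentiability at every $\gamma\in[M,N]$ follows from Theorems 3.2 and 4.6. We establish the estimates in three steps. It suffices to treat $0<h:=|\gamma-\bar\gamma|\le1$.

**Higher integrability.** Equation (2.2) can be read as a linear equation with the scalar coefficient
$$\varepsilon+\frac{g}{\max(g,|\nabla u_\gamma|)}\in[\varepsilon,1+\varepsilon].$$
Its right hand side is the divergence of a bounded field, as one sees by extending $f$ by zero and integrating in $x_1$. Applying Lemma 2.3 first to (2.2) and then to (3.2), we find $p>2$ such that
$$\|\nabla u_\gamma\|_p+\|\nabla\dot u_\gamma\|_p\le C\qquad\text{for all }\gamma\in[M,N]. \tag{4.9}$$
Define $k\in(2,\infty)$ by $1/k+1/p=1/2$.

**Variation of the coefficients.** Put $t:=h^{1/2}$ and
$$E:=\big\{\big||\nabla u_\gamma|-g\big|\le t\big\}\cup\big\{|\nabla u_\gamma-\nabla u_{\bar\gamma}|>t\big\}.$$
By Theorem 4.6, Lemma 2.1 and Chebyshev's inequality,
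$$\operatorname{meas}(E)\le Ct^\beta+Ch^2/t^2\le Ch^{\beta/2}. \tag{4.10}$$
For $x\notin E$, the segment from $\nabla u_\gamma(x)$ to $\nabla u_{\bar\gamma}(x)$ does not meet the sphere $\{|z|=g\}$. Hence $\mathcal A_\gamma\triangle\mathcal A_{\bar\gamma}\subset E$.

Off this sphere, $G$ is smooth with derivative bounded by $C/g$. Therefore
$$a_\gamma-a_{\bar\gamma}=(\mu/\gamma-\mu/\bar\gamma)I+\Gamma,\qquad\Gamma:=G(\nabla u_\gamma)-G(\nabla u_{\bar\gamma}),$$
where $|\Gamma|\le Ct$ outside $E$ and $|\Gamma|\le C$ in $E$. With $\alpha:=\beta/(2k)$, estimate (4.10) proves (iii) and gives $\|\Gamma\|_k\le Ch^\alpha$. By Hölder's inequality and (4.9),
$$\|\Gamma\nabla\dot u_{\bar\gamma}\|+\|(a_\gamma-a_{\bar\gamma})\nabla\dot u_{\bar\gamma}\|\le Ch^\alpha. \tag{4.11}$$

**Variation of the derivatives.** Subtracting the equations (3.2) for $\gamma$ and $\bar\gamma$ gives
$$(a_\gamma\nabla(\dot u_\gamma-\dot u_{\bar\gamma}),\nabla v)=((a_{\bar\gamma}-a_\gamma)\nabla\dot u_{\bar\gamma},\nabla v)+\mu\big(\gamma^{-2}\nabla u_\gamma-\bar\gamma^{-2}\nabla u_{\bar\gamma},\nabla v\big).$$
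We take $v=\dot u_\gamma-\dot u_{\bar\gamma}$. From (4.11) and Lemma 2.1 we get $\|\nabla(\dot u_\gamma-\dot u_{\bar\gamma})\|\le Ch^\alpha$. Statement (i) now follows from the identities
$$\dot y_\gamma=\frac{\dot u_\gamma-y_\gamma}\gamma,\qquad\dot q_\gamma-\dot q_{\bar\gamma}=G(\nabla u_\gamma)\nabla(\dot u_\gamma-\dot u_{\bar\gamma})+\Gamma\nabla\dot u_{\bar\gamma}.$$
Statement (ii) follows from (i) and Proposition 3.3. Finally, a nonzero constant $f$ satisfies Assumption 4.1 for every $M$, with $\kappa=f^2$. $\square$

**Remark 4.8.** Theorem 4.7 gives a rate for the tangent predictor in a continuation method. If $\gamma,\gamma+h\in[M,N]$, then
$$\|\nabla(y_{\gamma+h}-y_\gamma-h\dot y_\gamma)\|+\|q_{\gamma+h}-q_\gamma-h\dot q_\gamma\|\le C|h|^{1+\alpha}.$$

## 5. EXAMPLES

In this section we test the hypotheses and conclusions on radial flows. Let $\Omega$ be the ball of radius $R$ about the origin, and let $f=f(r)\geq0$ be bounded, where $r=|x|$. Put
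$$\sigma(r):=r^{1-n}\int_0^rf(s)s^{n-1}\,ds.$$
The field $-\sigma(r)x/r$ has divergence $-f$. Solving $\mu\nabla y+P(\gamma\nabla y)=-\sigma x/r$ for $\nabla y$, we see that the solution of (2.1) is given by
$$\nabla y_\gamma=-\max\Big(\frac\sigma{\mu+\gamma},\frac{\sigma-g}\mu\Big)\frac xr,\qquad|q_\gamma|=\min\Big(g,\frac{\gamma\sigma}{\mu+\gamma}\Big). \tag{5.1}$$
In particular, $\mathcal A_\gamma=\{\sigma\ge\tau_\gamma\}$ and $\mathcal T_\gamma=\{\sigma=\tau_\gamma\}$.

The quantities in (5.1) are locally Lipschitz in $\gamma$, uniformly in $x$, and they are differentiable in $\gamma$ at each $x\notin\mathcal T_\gamma$. At $x\in\mathcal T_\gamma$, the right derivatives of $|\nabla y_\gamma|$ and $|q_\gamma|$ vanish. Their left derivatives are $-\sigma/(\mu+\gamma)^2$ and $\mu\sigma/(\mu+\gamma)^2$, respectively. Dominated convergence and (3.4) therefore show that, for these flows,
$$\dot y_\gamma\text{ exists}\iff\ddot V(\gamma)\text{ exists}\iff\operatorname{meas}\{\sigma=\tau_\gamma\}=0. \tag{5.2}$$

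### 5.1. Example 1: the circular pipe

Let $f>0$ be constant. Then $\sigma=fr/n$, and $\mathcal T_\gamma$ is the sphere of radius $R_\gamma:=n\tau_\gamma/f$. Suppose that $R_\gamma<R$. For $\bar\gamma>\gamma$ close to $\gamma$, the set $\mathcal A_{\bar\gamma}\cap\mathcal I_\gamma$ is the shell $\{R_{\bar\gamma}\le r<R_\gamma\}$. Its measure is at least $c(\bar\gamma-\gamma)$.

Assumption 3.3 of [5] requires an $\varepsilon_1>0$ such that
$$\bar\gamma|\nabla y_{\bar\gamma}|-\gamma|\nabla y_\gamma|\ge\varepsilon_1\quad\text{a.e. in }\mathcal A_{\bar\gamma}\cap\mathcal I_\gamma$$
for all $\bar\gamma$ near $\gamma$. By (5.1), the left hand side tends to zero uniformly as $\bar\gamma\to\gamma$. Hence that assumption fails whenever $R_\gamma<R$. For the data of [5], Section 5.2, namely $n=2$, $R=\mu=1/4$, $f=16$ and $g\in\{0.2,1,1.5\}$, it fails at every $\gamma\ge1$. Theorem 4.7 applies in all these cases.

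On the same shell, $\nabla\dot y_{\bar\gamma}=0$ a.e., whereas $|\nabla\dot y_\gamma|=\sigma/(\mu+\gamma)^2$. Therefore
$$\|\nabla(\dot y_\gamma-\dot y_{\bar\gamma})\|\ge c\,(\bar\gamma-\gamma)^{1/2}.$$
Thus Theorem 4.7(i) cannot hold with $\alpha>1/2$ in general, even for a constant load in a disk.

### 5.2. Example 2: optimality of the constant

Fix $M>0$ and $\vartheta\in(0,1)$, and put $b:=(n-1)\tau_M$. We construct a positive Lipschitz load with
$$\operatorname*{ess\,inf}_\Omega\,(f^2-\vartheta b|\nabla f|)>0$$
for which $\dot y_M$ and $\ddot V(M)$ do not exist.

Take $R=2$ and $\lambda\in(1,1/\vartheta)$. For a parameter $\eta\in(0,1]$, define
$$f(r):=\frac b{\max(\eta,\,1-\lambda(1-r))}\ \text{ for }r\le1,\qquad f(r):=\frac br\ \text{ for }1\le r\le2.$$
The function $b/f$ is $\lambda$-Lipschitz. Hence $b|\nabla f|\le\lambda f^2$, and
$$f^2-\vartheta b|\nabla f|\ge(1-\vartheta\lambda)\frac{b^2}4>0.$$

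The value $\sigma(1)$ depends continuously on $\eta$. It equals $b/n<\tau_M$ for $\eta=1$. It tends to infinity as $\eta\downarrow0$, because $f=b/\eta$ on $(0,1-1/\lambda)$. We may therefore choose $\eta$ so that $\sigma(1)=\tau_M$. For $1\le r\le2$ we then have
$$\sigma(r)=r^{1-n}\Big(\tau_M+b\,\frac{r^{n-1}-1}{n-1}\Big)=\tau_M.$$
By (5.2), neither $\dot y_M$ nor $\ddot V(M)$ exists. Thus the constant $(n-1)\tau_M$ in Assumption 4.1 cannot be replaced by any smaller one.

### 5.3. Example 3: a prescribed exceptional set

Let $\gamma_1,\gamma_2,\dots$ be distinct points of $[M,\infty)$, finite or infinite in number. Define
$$\varrho(s):=s+\sum_{j:\ \tau_{\gamma_j}<s}2^{-j},\qquad0\le s\le\tau_M+1.$$
Let $R:=\varrho(\tau_M+1)$ and $\sigma(r):=\sup\{s:\varrho(s)\le r\}$ for $0\le r\le R$.

The function $\sigma$ is nondecreasing and $1$-Lipschitz, and $\sigma(r)=r$ for $r\le g$. It takes the value $\tau_{\gamma_j}$ on an interval of length $2^{-j}$, and it takes every other value at most once. The corresponding load
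$$f:=\sigma'+(n-1)\sigma/r$$
is bounded above and below by positive constants. By (5.2), the path fails to be differentiable exactly at the points $\gamma_j$. These points may be dense in $[M,\infty)$, so the countability statement of Theorem 3.2 is sharp.

### 5.4. Conclusions

- For a constant nonzero pressure drop and a bounded Lipschitz cross section, the derivative equation and the formula for $\ddot V$ in [5] hold at every $\gamma>0$, with no assumption on the active sets.
- Under Assumption 4.1, the path is $C^{1,\alpha}$ and the value functional is $C^{2,\alpha}$ on each compact subinterval of $[M,\infty)$. The constant in the assumption is optimal, and positivity and boundedness of the load alone do not suffice.
- We have not determined the best exponent $\alpha$ for a general cross section. The exponent provided by the proof may deteriorate as $N\to\infty$.

## A. APPENDIX

*Proof of Proposition 4.5.* Fix $t>0$ and put $E:=\{|w|\le t\}$. Let $Q$ be a cube of side $l$ with $\overline B_Q\subset\Omega$. We use three facts.

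- If $Q'\subset Q$ is a cube of side $l'$, the centers are at most $\sqrt n(l-l')/2$ apart. Hence $B_{Q'}\subset B_Q$ and $m(Q')\le m(Q)$.
- By the bound in Lemma 4.3, $m(Q)\ge c_0l^2$.
- The cube $Q$ lies in the closed ball concentric with $B_Q$ and of one quarter its radius. By the bound in Lemma 4.4,
$$|w(x)-w(x')|\le C_0\Big(\frac{|x-x'|}{2\sqrt n\,l}\Big)^\delta m(Q)\quad\text{for }x,x'\in Q. \tag{A.1}$$

**Choice of the constants.** First, fix an odd integer $L\ge4\sqrt n$. If $Q$ is divided into $L^n$ equal cubes, the central one, $Q_c$, satisfies $B_{Q_c}\subset Q$.

Second, fix $\eta\in(0,1)$ such that $4\log L+L^{-n}\log\eta<0$.

Third, fix an integer $K\ge2$ such that $C_0(2K)^{-\delta}\le\eta/2$.

Finally, fix $s\in(0,1)$ so small that
$$K^{4s}(1-K^{-n})\le1,\qquad L^{4s}(1-L^{-n}+L^{-n}\eta^s)\le1. \tag{A.2}$$
This is possible. The first expression is less than $1$ at $s=0$. The second equals $1$ at $s=0$, and its derivative there is negative by the choice of $\eta$.

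We shall prove that
$$\operatorname{meas}(E\cap Q)\le\Phi(Q):=l^n\Big(\frac{2t\,m(Q)}{\eta c_0^2\,l^4}\Big)^s. \tag{A.3}$$
We argue by induction on the least integer $j\ge0$ for which $t\ge\frac12\eta c_0(2^{-j}l)^2$.

If $j=0$, then $\Phi(Q)\ge l^n\big(m(Q)/(c_0l^2)\big)^s\ge l^n$, and (A.3) is trivial.

Let $j\ge1$. Then
$$t<\tfrac12\eta c_0l^2\le\tfrac12\eta\,m(Q), \tag{A.4}$$
and the induction hypothesis applies to all subcubes of side at most $l/2$. Divide $Q$ into $K^n$ equal cubes. There are two cases.

**One of these cubes does not meet $E$.** Each of the other cubes $Q'$ satisfies $\Phi(Q')\le K^{4s-n}\Phi(Q)$. By the induction hypothesis and (A.2),
$$\operatorname{meas}(E\cap Q)\le(K^n-1)K^{4s-n}\Phi(Q)\le\Phi(Q).$$

**All of these cubes meet $E$.** Every point of $Q$ is then within distance $\sqrt n\,l/K$ of a point of $E\cap Q$. By (A.1), (A.4) and the choice of $K$,
$$\sup_Q|w|\le t+C_0(2K)^{-\delta}m(Q)\le\eta\,m(Q).$$
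Now divide $Q$ into $L^n$ equal cubes instead. Since $B_{Q_c}\subset Q$, we have $m(Q_c)\le\eta\,m(Q)$, and so $\Phi(Q_c)\le\eta^sL^{4s-n}\Phi(Q)$. Each of the other cubes $Q'$ satisfies $\Phi(Q')\le L^{4s-n}\Phi(Q)$. By the induction hypothesis and (A.2),
$$\operatorname{meas}(E\cap Q)\le(L^n-1+\eta^s)L^{4s-n}\Phi(Q)\le\Phi(Q).$$

This proves (A.3), and with it the proposition. $\square$
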